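# RATES OF CONVERGENCE OF HASTINGS AND METROPOLIS ALGORITHMS FOR ARBITRARY TARGETS: AN INTERVAL CRITERION

Claude

*Autonomous unpublished manuscript*

We study Hastings algorithms on $\mathbb R$ whose candidate has a symmetric density, with respect to a nonatomic reference measure, that decreases away from the current point. This class contains independent candidates, symmetric unimodal random walks, and symmetric candidates that are not translation invariant. For every target density we show that the absolute spectral gap lies between $ch^2$ and $2h$, where $c$ is universal and $h$ is the conductance computed *over intervals only*. The algorithm is therefore geometrically ergodic if and only if $h>0$. Both exponents are sharp, and the lower bound can be of larger order than Cheeger's bound with the exact conductance. For every density on $\mathbb R^d$ we also find, within a universal factor, the best gap attainable by a symmetric candidate.

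## 1. Hastings algorithms, spectral gaps and conductance

The algorithms of Metropolis et al. [16] and Hastings [7] sample from a distribution $\pi$ by accepting or rejecting the moves of a candidate chain. Mengersen and Tweedie [15] identified two situations in which geometric convergence can be characterized. For an independent candidate with density $q$, it occurs exactly when $q/\pi$ is essentially bounded away from zero. For a symmetric random walk candidate on $\mathbb R$, under regularity assumptions on target and candidate, it occurs exactly when $\pi$ has exponentially light tails.

In this paper we replace these two criteria by one. It needs no regularity of the target and no translation invariance of the candidate, and it bounds the rate from both sides.

Let $m$ be a $\sigma$-finite nonatomic Borel measure on $\mathbb R$, and let $\pi(dx)=w(x)m(dx)$ be a probability measure. The state space is $\mathsf X=\{w>0\}$. Let $k\ge0$ be a symmetric Borel function with $\int k(x,y)m(dy)\le1$ for all $x$. From $x$ the candidate moves according to $k(x,y)m(dy)$, and any remaining mass stays at $x$. We call the candidate *unimodal* if

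$$k(x,z)\le \min\{k(x,y),k(y,z)\},\qquad x<y<z. \tag{1}$$

In the seriation literature (1) is known as the Robinson property. An independent candidate has $k\equiv1$, with $m$ the candidate law. A Metropolis candidate has $m$ equal to Lebesgue measure.

A move is accepted with probability $\min\{1,w(y)/w(x)\}$. The accepted moves therefore have the kernel

$$K(x,dy)=b(x,y)\pi(dy),\qquad b(x,y)=\frac{k(x,y)}{w(x)\vee w(y)}, \tag{2}$$

and the chain has transition law $P(x,\cdot)=K(x,\cdot)+(1-K(x,\mathsf X))\delta_x$. The *flow* $\nu(dx,dy)=\pi(dx)K(x,dy)$ is symmetric, and its marginals are at most $\pi$.

Let $\rho$ be the norm of $P$ on the functions of mean zero in $L^2(\pi)$, so that $\rho^n$ is the exact rate of convergence in that space. Write

$$\mathcal E(f)=\tfrac12\int (f(y)-f(x))^2\,\nu(dx,dy),\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$

Then $1-\rho\le\gamma$. The chain is *geometrically ergodic* if, for some $r<1$, $\|P^n(x,\cdot)-\pi\|_{TV}=O(r^n)$ for $\pi$-a.e. $x$. We use the following result from [20] and [22].

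**THEOREM 1.1.** *A reversible $\varphi$-irreducible chain on a Borel subset of $\mathbb R^d$ is geometrically ergodic if and only if $\rho<1$.*

Irreducibility will not need to be assumed. Geometric ergodicity implies it on an absorbing set of full measure. So does $\rho<1$ when accepted moves are absolutely continuous, because then $K(x,\mathsf X)>0$ almost everywhere and every absolutely continuous initial law converges to $\pi$.

The conductance $h_*$ is the infimum of $\nu(A\times A^c)/\pi(A)$ over all Borel sets with $0<\pi(A)\le1/2$. Cheeger's inequality [12] gives $h_*^2/2\le\gamma\le2h_*$. The difficulty in using it is the infimum over all sets. We use instead

$$h=\inf_{I}\frac{\nu(I\times I^c)}{\min\{\pi(I),\pi(I^c)\}},\qquad I\text{ an interval},\ 0<\pi(I)<1, \tag{3}$$

which is the infimum of an explicit function of two variables.

Most earlier work restricts the target. For random walk candidates, the sufficient conditions of [15] were extended to $\mathbb R^d$ in [21] and [8], and the necessity of exponential moments in [8] and [9]. Explicit gap bounds under smoothness and isoperimetric or Poincaré assumptions are in [1] and [2], with weaker smoothness requirements in [13] and [19]. Kim and Rao [11] give sufficient conditions for candidates that are reversible with respect to a probability measure. The exact rate in the independence case is treated in [24].

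Closest to our approach are the conductance bounds of Jarner and Yuen [10], for targets on the line that are monotone and log-concave, or have such tails. For the ordinary isoperimetric constant of a measure on the line, half-lines are known to be extremal [5]. Nothing of that kind holds here: Example 1 shows that $h_*/h$ can be arbitrarily small.

Sections 2 and 3 show that, for unimodal candidates, Cheeger's inequality nevertheless holds with $h$ in place of $h_*$ and a smaller universal constant. Section 4 relates this to the criteria of [15]. Section 5 treats general symmetric candidates on $\mathbb R^d$.

## 2. Convergence of algorithms with unimodal candidates

We assume (1) throughout this section and the next. Our main result is the following.

**THEOREM 2.1.** *For every unimodal candidate on $\mathbb R$ and every target $\pi=w\,m$,*

$$10^{-13}h^2\le 1-\rho\le 2h. \tag{4}$$

*In particular, the Hastings algorithm is geometrically ergodic if and only if $h>0$.*

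We need two consequences of (1). Say that $v\in\mathsf X$ *blocks* the pair $\{x,y\}\subset\mathsf X$ if $v$ lies strictly between $x$ and $y$ and $w(v)\le w(x)\vee w(y)$.

**LEMMA 2.2.** *If $v$ blocks $\{x,y\}$, then $b(x,y)\le \min\{b(v,x),b(v,y)\}$.*

**PROOF.** Replacing either point by $v$ does not decrease the numerator in (2) and does not increase the denominator. $\square$

The next lemma is a version of the odd cycle argument of [6].

**LEMMA 2.3.** *The spectrum of $P$ lies in $[-4/5,1]$.*

**PROOF.** Let $m_t$ be the restriction of $m$ to $\{w>t\}$. It is finite and nonatomic for $t>0$, and
$$\nu(dx,dy)=\int_0^\infty k(x,y)\,m_t(dx)\,m_t(dy)\,dt .$$
For fixed $t$, an increasing change of variable identifies $m_t$ with Lebesgue measure on an interval and preserves (1). Put $\sigma(x,y)=(f(x)+f(y))^2$. If $y$ is the midpoint of $x<z$, then
$$k(x,z)\bigl(f(x)^2+f(z)^2\bigr)\le (k\sigma)(x,z)+(k\sigma)(x,y)+(k\sigma)(y,z).$$
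The right side integrates over $x<z$ to at most $1+2+2$ times the integral of its first term. Integrating over $t$ gives $\int af^2d\pi\le\frac52\int\sigma\,d\nu$, where $a(x)=K(x,\mathsf X)$. Hence
$$\langle f,f+Pf\rangle_\pi=\tfrac12\int\sigma\,d\nu+2\int(1-a)f^2d\pi\ge\tfrac15\int f^2d\pi.\qquad\square$$

The main work lies in the next statement, which is proved in Section 3.

**PROPOSITION 2.4.** *Let $n\ge1$ be an integer and let $G:\mathsf X\to[0,5n]$ be Borel. Put $M=\pi(G>0)$ and $\Gamma(x)=\int K(x,dy)(G(y)-G(x))^2$. If $0<M\le1/2$ and*

$$\pi(G=5n)\ge M/8,\qquad \int\Gamma\,d\pi\le M, \tag{5}$$

*then $h\le 20000/n$.*

**PROOF OF THEOREM 2.1.** Indicators of intervals give $\gamma\le2h$. By Lemma 2.3, $1-\rho\ge\min\{\gamma,1/5\}$. Since $h\le 1$, it remains to show that $\gamma\ge10^{-13}h^2$. We use the standard dyadic truncation (see [3]).

Fix $\lambda>\gamma$ and a bounded function whose Rayleigh quotient is below $\lambda$. Subtract a median and take the positive or the negative part. This gives a bounded nonzero $f\ge0$ with $\pi(f>0)\le1/2$ and $\mathcal E(f)\le\lambda\int f^2d\pi$. For $i\in\mathbb Z$ put
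$$p_i=\pi(f>2^i),\qquad g_i=\min\{1,(2^{-i}f-1)_+\},\qquad T=\sum_i4^ip_i\in(0,\infty).$$
Since $\sum_i2^i|g_i(x)-g_i(y)|=|f(x)-f(y)|$ and $\int f^2d\pi\le3T$, we have $\sum_i4^i\mathcal E(g_i)\le3\lambda T$.

The sum $\sum_i4^ip_{i+1}$ equals $T/4$, and the indices with $p_{i+1}<p_i/8$ contribute at most $T/8$ to it. So the sum of $4^ip_i$ over the other indices is at least $T/8$. Some index therefore satisfies
$$p_{i+1}\ge p_i/8>0,\qquad \mathcal E(g_i)\le24\lambda p_i .$$

If $\lambda>1/1200$, then certainly $\lambda\ge10^{-13}h^2$. Otherwise let $n=\lfloor(1200\lambda)^{-1/2}\rfloor$ and $G=5ng_i$. Then $M=p_i$ and $\int\Gamma d\pi=50n^2\mathcal E(g_i)\le M$. Proposition 2.4 gives $h\le40000\sqrt{1200\lambda}$, so again $\lambda\ge10^{-13}h^2$. Letting $\lambda\downarrow\gamma$ proves (4), and Theorem 1.1 gives the last assertion. $\square$

## 3. Bounding the flow out of intervals

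We now prove Proposition 2.4. The level sets of $G$ may be arbitrary Borel sets. At most of $n$ integer levels we construct disjoint intervals, possibly degenerate or wrapping around infinity, which on average cover much of $\{G=5n\}$. We then show that the flow out of them, summed over the levels, is at most $20000/n$ times their total mass.

An *arc* is a connected subset of the circle $\mathbb R\cup\{\infty\}$. By (3) and the symmetry of $\nu$,

$$\nu(I\times I^c)\ge h\pi(I)\ \text{ for arcs with }\pi(I)\le\tfrac12,\qquad \nu(D\times\mathsf X)\ge h\pi(D)\ \text{ for all Borel }D. \tag{6}$$

The second inequality follows from the first, for open sets by addition and then in general by outer regularity.

We may assume $n\ge100$, since $h\le1$. A *level* is an integer $j$ with $3n\le j<4n$. Define
$$u=G-\Gamma,\qquad H=\{u>3n\},\qquad L=\{G+\Gamma<2n\},$$
and, for integers $j\ge 3n$,
$$H_j=\{u>j\},\qquad L_j=\{G\le j-1\},\qquad e_j(x)=\int K(x,dz)(G(z)-j)_+ .$$
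Thus $H_j\subset H\subset\{G>0\}$ and $L\subset L_j$.

We record three estimates. If $v\in H_j$, then $G(v)-j>\Gamma(v)$, while $(G(v)-j)(j-G(y))_+\le(G(v)-G(y))^2/4$. Hence

$$\int K(v,dy)(j-G(y))_+\le\tfrac14,\qquad v\in H_j. \tag{7}$$

Since $\sum_{j\ge G(x)+1}(G(z)-j)_+\le(G(z)-G(x))^2/2$, we also have

$$\sum_j\int_{L_j}e_j\,d\pi\le M/2. \tag{8}$$

Finally, if one of $x,v$ lies in $H$ and the other in $L$, then

$$K\bigl(x,\{y: v\text{ blocks }\{x,y\}\}\bigr)\le 2/n. \tag{9}$$

To see this, let $p$ be the left side and let $\Delta=|G(x)-G(v)|$, so that $\Delta>n+\Gamma(x)+\Gamma(v)$. By Lemma 2.2, $K(x,\cdot)$ and $K(v,\cdot)$ dominate a common measure of mass $p$. Hence $p\Delta^2\le2\Gamma(x)+2\Gamma(v)\le2\Delta$, which gives (9). This use of overlapping transition laws is familiar from [14].

*Step 1. Removing large components.* A pair $y<z$ is *short* if $\pi((y,z))\le1/2$ and *long* otherwise. Its *minor arc* is $(y,z)$ in the first case and the complement of $[y,z]$ in the second.

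A pair in $H$ is *clean* if no point of $L$ blocks it. A pair in $L$ is clean if no point of $H$ blocks it. Clean pairs form Borel sets: for each rational interval, the condition that it contain some $v\in L$ with $w(v)\le t$ holds on a half-line of values $t$ (possibly empty), and likewise for $H$.

A clean pair in $H$ cannot interlace a clean pair in $L$. If it did, each of the two middle points would have a strictly larger value of $w$ than the other. Their minor arcs cannot cover the circle either, because a minor arc containing $\infty$ has mass below $1/2$. These arcs are therefore disjoint or nested.

Let $\Omega_H$ and $\Omega_L$ be the unions of the minor arcs of the clean pairs in $H$ and in $L$. We claim that they cannot both have a component of mass greater than $1/2$. Otherwise compactness gives two finite families of minor arcs, one of each type, each with a connected union of mass greater than $1/2$. The two unions intersect. Among the arcs that meet an arc of the other family, take one, $J$, that is maximal for inclusion. Every arc of the other family is then inside $J$ or disjoint from it. By connectedness all of them are inside $J$, contradicting $\pi(J)\le1/2$.

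Replacing $G$ by $5n-G$ interchanges $H$ and $L$. It preserves (5), since the new $M$ and the new $\pi(G=5n)$ are both at least $1/2$. We shall not use $M\le1/2$ again. We may therefore assume that

$$\text{every component of }\Omega_H\text{ has mass at most }\tfrac12. \tag{10}$$

Few pairs in $H$ fail to be clean. Fix $x\in H$. The points $y>x$ separated from $x$ by some $v\in L$ with $w(v)\le w(x)$ form an increasing union of half-lines. By (9) this set has $K(x,\cdot)$-measure at most $2/n$. Counting both sides of $x$ and both orders of a pair gives

$$\nu\{(x,y)\in H\times H\text{ not clean}\}\le 8M/n. \tag{11}$$

*Step 2. A nested family of open sets.* For $t\in\mathbb R$ and integers $i>3n$, put
$$\theta_i(t)=\sup_{y\in H_i}K\bigl(y,\{z\in H_i:\{y,z\}\text{ is clean and short, with }t\text{ strictly between}\}\bigr),$$
where $\sup\emptyset=0$. These functions decrease with $i$ and vanish for $i\ge5n$. They are lower semicontinuous by Fatou's lemma.

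Let $\Theta_j=\sum_{i>j}\theta_i$. By (8) and averaging over $s$, we can fix $s\in(0,1)$ such that

$$\sum_j\pi(Z_j)\le M/2,\qquad\text{where } Z_j=\{x\in L_j: s<\Theta_j(x)\le s+e_j(x)\}. \tag{12}$$

The sets $U_j=\{\Theta_j>s\}$ are open in $\mathbb R$, decrease with $j$, and lie in $\Omega_H$.

Call a component $I$ of $U_j$ *crowded* if, for some integer $l\ge1$,
$$\pi(I\cap\{j<u\le j+l\})>64\,l\,\pi(I)/n .$$
Let $C_j$ be the union of the crowded components. Then

$$\sum_j\pi(C_j)\le nM/64. \tag{13}$$

To prove this, go through the levels in increasing order. Select each crowded component $I$ of $U_j$, together with a corresponding $l$, unless $I\subset I'$ for an earlier selected triple $(I',j',l')$ with $j<j'+l'$. Because the $U_j$ are nested, the selected sets $I\cap\{j<u\le j+l\}$ are disjoint subsets of $\{G>0\}$. The left side of (13) is at most the sum of $l\pi(I)$ over the selected triples, and (13) follows.

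Put $\mu=64M/n$. Call a level $j$ *regular* if, for every integer $l\ge1$,

$$\pi(j<u\le j+l)\le\mu l,\qquad \pi(G>0,\ j-l\le G<j)\le\mu l. \tag{14}$$

Apply the same selection, upwards for the first inequality and downwards for the second. It shows that each fails at no more than $M/\mu=n/64$ levels. So at least $31n/32$ levels are regular.

*Step 3. Classifying pairs.* At level $j$, call an ordered pair $(x,y)$

- *high* if $u(x)-j>2$ and $u(y)-j\ge(u(x)-j)/2$;
- *low* if $x,y\in L_j\cap\{G>0\}$;
- *deep* if $x,y\in L$;
- *exceptional* if it is none of these.

Both points of a high pair lie in $H_{j+1}$.

Let $\delta=|G(x)-G(y)|+\Gamma(x)+\Gamma(y)$. Suppose first that $G(x),G(y)>0$. The pair is high for $j<u(x)-2-2\delta$ and low for $j\ge u(x)+\delta+1$, so it is exceptional at no more than $3\delta+4$ levels. If instead $G(x)G(y)=0$, the pair is deep unless $\delta\ge2n$, so it is exceptional at no more than $\delta$ levels.

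The pairs with $G(x)\ne G(y)$ have measure at most $2M$. By (5) and the Cauchy–Schwarz inequality, $\int\delta\,d\nu\le(\sqrt2+2)M$. Therefore

$$\sum_j\nu\{\text{pairs exceptional at level }j\}\le16M. \tag{15}$$

*Step 4. An arc around infinity.* The sets $U_j$ take no account of long pairs, which we treat now. Fix a regular level $j$, and let $\Lambda$ be the set of long clean pairs $y<z$ in $H_{j+1}$. For such a pair, let $\chi(y,z)$ be the $\nu$-measure of the low pairs with exactly one point in $(y,z)$. For each of those low pairs, either its point in $(y,z)$ blocks $\{y,z\}$, or the low pair is blocked by $y$ or $z$.

Order the two points of a low pair by their values of $G$. By Lemma 2.2, (14) and (7), the low pairs blocked by a given $v\in H_j$ have measure at most
$$2\int_{L_j}K(v,dx')\,\pi\bigl(G>0,\ G(x')\le G<j\bigr)\le4\mu\int K(v,dx')(j-G(x'))_+\le\mu .$$
Similarly, ordering by $u$, the pairs of $\Lambda$ blocked by a given $x$ have measure at most
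$$\int_{H_{j+1}}K(x,dz)\,\pi\bigl(j<u\le u(z)\bigr)\le2\mu\,e_j(x).$$
By Fubini's theorem, the $\nu$-average of $\chi$ over any subset of $\Lambda$ of measure $\mu$ is thus at most

$$2\mu+4\int_{L_j}e_j\,d\pi. \tag{16}$$

If $\nu(\Lambda)\le\mu$, put $O_j=\emptyset$. Otherwise, since $\pi$ is nonatomic, there are $t_1,t_2$ such that $\Lambda\cap\{y>t_1\}$ and $\Lambda\cap\{z<t_2\}$ each have measure $\mu$. Choose $(y_1,z_1)$ from the first set and $(y_2,z_2)$ from the second, each with $\chi$ bounded by (16). Form the union of $U_j$ with the minor arcs of these two pairs, and let $O_j$ be its component containing $\infty$.

In either case the following hold.

- By (10), $\pi(O_j)\le1/2$.
- The boundary points of $O_j$ lie outside $U_j$.
- Each component of $U_j$ is inside $O_j$ or disjoint from it.
- Apart from a set of measure at most $2\mu$, the pairs in $\Lambda$ have both points in $O_j$.

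*Step 5. The cells.* Let $A=\{G=5n,\ \Gamma\le32\}$. By (5), $\pi(A)\ge3M/32$. At a regular level $j$, the *cells* are:

- the arc $O_j$;
- the uncrowded components of $U_j$ that are disjoint from $O_j$;
- the single points of $A\setminus(U_j\cup O_j)$.

Let $W_j$ be their union. Let $F_j$ be the set of pairs $(x,y)$ with $x\in W_j$ and $y$ outside the cell of $x$. From now on, sums over $j$ run over regular levels. Put $S=\sum_j\pi(W_j)$. Since $A\setminus C_j\subset W_j$, (6), (10) and (13) give

$$\sum_j\nu(F_j)\ge hS,\qquad S\ge\Bigl(\frac{31}{32}\cdot\frac3{32}-\frac1{64}\Bigr)nM\ge\frac{nM}{16}. \tag{17}$$

It remains to bound $\sum_j\nu(F_j)$ from above.

*Step 6. High pairs in $F_j$.* Those that are not clean have measure at most $8M/n$, by (11). Those that are clean and long have measure at most $4\mu=256M/n$, by Step 4.

Now consider clean short high pairs $(x,y)$. Give $x$ the *index* $i\ge1$ if $2i<u(x)-j\le2i+2$. Both points then lie in $H_{j+i}$.

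Suppose the cell $I$ of $x$ is an uncrowded component. Apart from a null set of pairs, an endpoint $t$ of $I$ lies strictly between $x$ and $y$. For given $x$ and $t$, the relevant $y$ have $K(x,\cdot)$-measure at most $\theta_{j+i}(t)$. The points of $I$ with index at most $i$ have mass at most $256\,i\,\pi(I)/n$. Since $\theta_{j+i}(t)$ decreases in $i$, summation by parts bounds the flow over $t$ by
$$\frac{256\,\pi(I)}n\,\Theta_j(t)\le\frac{256\,\pi(I)}n,$$
because $t\notin U_j$. The two endpoints together give $512\pi(I)/n$. For the cell $O_j$, the same argument with (14) gives $512M/n$.

Suppose the cell of $x$ is a single point. Its index satisfies $i\ge(n-33)/2\ge n/4$, so $\theta_{j+i}\le\Theta_j/i\le4/n$ outside $U_j$. Unless $x$ is one of the countably many endpoints of components of $U_j$, it is a limit from both sides of points outside $U_j$. The relevant $y$ therefore have $K(x,\cdot)$-measure at most $8/n$.

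Summed over the levels, the high pairs contribute at most

$$776M+512S/n. \tag{18}$$

*Step 7. Low and deep pairs in $F_j$.* Here $x\in L_j$, so the cell of $x$ is not a single point.

Suppose first that $x\in U_j$, and let $(t_j^-,t_j^+)$ be its component. Then $y$ lies outside this interval. The points $x\in Z_j$ contribute at most $M/2$ in all, by (12). If $x\notin Z_j$ and $t_j^+<\infty$, we claim that

$$\text{there is }v\in H_j\cap(x,t_j^+]\text{ with }w(v)\le w(x). \tag{19}$$

If not, $x$ blocks every pair in $H_j$ that has $x$, but not $t_j^+$, strictly between its points. Lemma 2.2 then gives $\theta_i(x)\le\theta_i(t_j^+)+K(x,H_i)$ for $i>j$. Summing over $i$ yields $\Theta_j(x)\le s+e_j(x)$. This says that $x\in Z_j$, a contradiction.

The point $v$ in (19) blocks $\{x,y\}$ for every $y>t_j^+$. For $x\in L$, (9) bounds the probability of these moves by $2/n$. This deals with the deep pairs.

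For the low pairs, one point $v$ serves at all levels. Fix $x$, let $j_0$ be the largest level at which $x\in U_{j_0}$ and (19) holds, and take the corresponding $v$. For $j\le j_0$ we have $t_j^+\ge t_{j_0}^+\ge v$. Lemma 2.2 and (7) give
$$\sum_{j\le j_0}K\bigl(x,L_j\cap(t_j^+,\infty)\bigr)\le\sum_{j\le j_0}K(v,L_j)\le\int K(v,dy)(j_0-G(y))_+\le\tfrac14 .$$
Moves to the left are treated in the same way, and low pairs have $G(x)>0$. So the case $x\in U_j$ contributes at most $M+4S/n$ in all.

Suppose next that $x\in O_j\setminus U_j$. Then $x$ lies in the minor arc of one of the chosen pairs $(y_i,z_i)$, and $y\in(y_i,z_i)$. By (16) and (8), the low pairs of this kind contribute at most $4\mu n+4M=260M$. For a deep pair, cleanness gives $w(y)>w(y_i)\vee w(z_i)$. Hence whichever of $y_i,z_i$ is nearer to $x$ blocks $\{x,y\}$. By (9), these pairs contribute at most $2S/n$.

*Conclusion.* Adding these contributions to (15) and (18), and using (17), we obtain
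$$hS\le1053M+518S/n\le(16\cdot1053+518)S/n<20000\,S/n .$$
This proves Proposition 2.4. $\square$

## 4. Convergence of independence and random walk algorithms

For an independent candidate, put $\beta=1/\operatorname{ess\,sup}w$. Then $b\ge\beta$ almost everywhere, and $K(x,\mathsf X)\le1/w(x)$. With (6) this gives $\beta/2\le h\le\beta$. Theorem 2.1 thus contains the criterion for geometric ergodicity in Theorem 2.1 of [15]. The order of the line plays no part when $k\equiv1$, so the case of $\mathbb R^d$ follows by a Borel isomorphism. The bound $b\ge\beta$ also gives $1-\rho\ge\beta\ge h$, so the upper bound in (4) has the right order.

The random walk candidates in the sufficient condition of [15] are positive and continuous but need not be unimodal. The qualitative part of Theorem 2.1 extends to them.

**COROLLARY 4.1.** *Let $m$ be Lebesgue measure and let $k(x,y)=q(y-x)$, where $q$ is a symmetric density bounded away from zero on compact sets. For every target density, the Metropolis algorithm is geometrically ergodic if and only if $h>0$.*

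**PROOF.** The bound $1-\rho\le2h$ does not use (1), so $h>0$ is necessary. Conversely, let $h>0$ and choose $N$ with $\int(q-N1_{[-N,N]})_+\le h/2$. Use primes for the algorithm whose increments are uniform on $[-N,N]$. Then $h\le2N^2h'+h/2$, so $h'>0$, and $\rho'<1$ by Theorem 2.1.

For some $\varepsilon\in(0,1)$ we have $q\ge\varepsilon q'$. Hence $P=\varepsilon P'+(1-\varepsilon)P''$ for another Metropolis kernel $P''$, and $\rho\le\varepsilon\rho'+1-\varepsilon<1$. $\square$

The known tail conditions can be read off from $h$. Suppose $h>0$, and choose $N$ with $\int_{|z|>N}q\le h/2$. For $x$ beyond the median,
$$h\,\pi((x,\infty))\le\pi((x,x+N))+\tfrac h2\,\pi((x,\infty)).$$
The right tail therefore decreases geometrically, and so does the left.

Conversely, let $\pi$ be positive and continuous, and suppose as in [15] that $\log\pi$ falls at rate at least $\alpha>0$ outside $[-R,R]$. Enlarge $R$ so that $\pi([-R,R])\ge3/4$, and take an arc $I$ of mass at most $1/2$. Points of $I\cap[-R-2,R+2]$ move into $[-R,R]\setminus I$ with probability bounded below. If $I\cap(R,\infty)$ is nonempty, it is an interval, with left endpoint $t$ say. At least a fraction $1-e^{-\alpha}$ of its mass lies in $(t,t+1)$. For $t\le R+1$ these points have just been dealt with, and for $t>R+1$ their moves into $(t-1,t)$ are always accepted. The left tail is similar, so $h>0$.

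**EXAMPLE 1** (A target whose bottleneck is not an interval). Take increments uniform on $[-1,1]$ and an integer $N\ge48$. Define two combs
$$T_1=\bigcup_{i=0}^{N-1}[i/N,\ i/N+N^{-2}],\qquad T_2=T_1+2 .$$
Let $\pi$ be proportional to $N^2$ on $T_1\cup T_2$ and to $1$ on the rest of $[0,3]$. We leave masses and flows unnormalized, and write $c,c'$ for positive absolute constants.

The comb $T_1$ has mass $N$, and the flow out of it is at most $1/N$. Hence $h_*\le N^{-2}$ and $1-\rho\le2N^{-2}$.

Now let $I$ be an arc with at most half the mass. Let it contain a fraction $a_i$ of $T_i$ and have length $\ell$ within $[0,3]$. Its mass is at most $N(a_1+a_2+\ell)$. Any arc containing a third of a comb has length at least $1/4$ within $[0,3]$. Applied to $I^c$, this gives $\ell\le11/4$. Since the density is at least $1$, the flow out of $I$ is at least $c\ell$.

If $a_i>1/2$, then $\ell\ge a_i/4$. If $a_i\le1/2$, moves within $T_i$ alone give a flow of at least $a_i/4$. It follows that $h\ge c'/N$.

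By Theorem 2.1, both $1-\rho$ and $h^2$ are of exact order $N^{-2}$. So the exponent in the lower bound is sharp. Cheeger's inequality, even with the exact value of $h_*$, gives a lower bound no larger than $N^{-4}$.

**EXAMPLE 2** (A symmetric candidate that is not unimodal). Let $\pi=m$ be uniform on $(0,1)$, and let $D=(0,1/4)\cup(1/2,3/4)$. Put $k(x,y)=1$ if $x,y$ are both in $D$ or both outside it, and $k=0$ otherwise. An arc of mass at most $1/2$ contains at most half of $D$ and half of its complement, so $h\ge1/4$. Yet the chain is reducible. Condition (1) therefore cannot simply be omitted from Theorem 2.1.

## 5. Rates of convergence: general symmetric candidates

Without (1), and in any dimension, we can still find the order of the best gap that a Metropolis algorithm can achieve. Let $\pi$ be a Lebesgue density on $\mathbb R^d$. Call a Markov kernel $Q$ *symmetric* if the measure $dx\,Q(x,dy)$ is symmetric, and write $\rho_Q$ for the rate of the resulting Metropolis algorithm.

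Let $V\le\infty$ be the volume of $\{\pi>0\}$. Let $\pi^*$ be the decreasing rearrangement of $\pi$ on $(0,V)$, and put $\Pi(v)=\int_0^v\pi^*$. Define
$$B=\sup_{0<s<t<V}\Pi(s)\,(1-\Pi(t))\int_s^t\frac{dv}{v^2\pi^*(v)},\qquad \kappa=\inf_{0<v<V}\frac{v\,\pi^*(v)}{\Pi(v)(1-\Pi(v))}.$$

We use two classical facts. First, by Ryff's theorem ([4], Chapter 2, Section 7), there is a measure-preserving map $\tau:\{\pi>0\}\to(0,V)$ with $\pi=\pi^*\circ\tau$ almost everywhere.

Second, Muckenhoupt's inequality [17] states that, for a measure $\eta$, a weight $\omega$ and locally absolutely continuous $g$,
$$\int_{v_0}^V(g-g(v_0))^2d\eta\le4\sup_{t>v_0}\Bigl\{\eta([t,V))\int_{v_0}^t\frac{dv}{\omega}\Bigr\}\int_{v_0}^V\omega\,g'^2\,dv .$$
Applied on both sides of the median of $\pi^*$, it gives

$$\operatorname{Var}_\pi(g\circ\tau)\le8B\int_0^Vv^2\pi^*(v)g'(v)^2dv. \tag{20}$$

**THEOREM 5.1.** *For every probability density $\pi$ on $\mathbb R^d$,*
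$$\frac1{640B}\le\sup_{Q\text{ symmetric}}(1-\rho_Q)\le\frac4B .$$
*Some symmetric candidate gives a geometrically ergodic Metropolis algorithm if and only if $\kappa>0$.*

**PROOF.** For the upper bound, fix $s<t$ and let $R=\int_s^t dv/(v^2\pi^*)$. Let $g$ rise from $0$ to $1$ on $[s,t]$ with $g'=1/(Rv^2\pi^*)$, and be constant elsewhere. For any symmetric $Q$, the monotonicity of $\pi^*$ and Hardy's inequality give
$$\begin{aligned}\mathcal E(g\circ\tau)&=\iint_{\tau(x)<\tau(y)}dx\,Q(x,dy)\,\pi^*(\tau(y))\Bigl(\int_{\tau(x)}^{\tau(y)}g'\Bigr)^2\\&\le\int_0^V\Bigl(\int_v^V\sqrt{\pi^*}\,g'\Bigr)^2dv\le4\int_0^Vv^2\pi^*g'^2\,dv=\frac4R .\end{aligned}$$
The variance of $g\circ\tau$ is at least $\Pi(s)(1-\Pi(t))$. Hence $1-\rho_Q\le4/B$.

For the lower bound, let $D_j=\{2^j\le\tau<2^{j+1}\}$ for the integers $j$ with $2^j<V$. Take the candidate density

$$q(x,y)=q(y,x)=2^{-j-2},\qquad x\in D_j,\ y\in D_{j-1}, \tag{21}$$

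with $q=0$ elsewhere and the remaining mass at $x$. The candidate moves with probability at most $3/8$, so $P$ has nonnegative spectrum and $1-\rho=\gamma$.

Let $\mathcal E_j$ be the contribution to $\mathcal E(f)$ of moves between $D_j$ and $D_{j-1}$. Let $f_j$ be the Lebesgue mean of $f$ on $D_{j-1}$. Jensen's inequality gives
$$\int_{D_j}(f-f_j)^2d\pi\le8\mathcal E_j,\qquad 2^j\pi^*(2^j)(f_j-f_{j-1})^2\le2\int_{D_{j-1}}(f-f_{j-1})^2d\pi\le16\mathcal E_{j-1}.$$
Let $g$ go from $f_{j-1}$ to $f_j$ on $[2^j,2^{j+1}]$, linearly in $\log v$. Since $\pi(D_j)\le2^j\pi^*(2^j)$, these estimates yield
$$\int(f-g\circ\tau)^2d\pi\le48\,\mathcal E(f),\qquad\int_0^Vv^2\pi^*g'^2\,dv\le34\,\mathcal E(f).$$
By (20), $\operatorname{Var}_\pi f\le(96+544B)\mathcal E(f)$.

The integral in the definition of $B$ equals $\int_s^t(v\pi^*)^{-2}d\Pi$. Since $v\pi^*(v)\le\Pi(v)$, it is at least $1/\Pi(s)-1/\Pi(t)$. Letting $s\to0$ and then $t\to0$ shows that $B\ge1$, and the lower bound follows.

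If $\kappa>0$, the same expression for the integral gives $B\le2/\kappa^2$, so the algorithm with candidate (21) is geometrically ergodic. Conversely, for every symmetric $Q$ the flow out of $\{\tau<v\}$ is at most $v\pi^*(v)$. Hence $1-\rho_Q\le\kappa$, and Theorem 1.1 completes the proof. $\square$

It was already known that the volumes of level sets determine the gap of the simple slice sampler [18], and that this sampler dominates random walk Metropolis algorithms [23]. Theorem 5.1 shows that the same volumes determine, within a universal factor, what symmetric Metropolis algorithms themselves can attain.

**EXAMPLE 3** (Heavy tails). If $\pi$ is a nonincreasing function of $|x|$, we may take $\tau(x)$ to be the volume of the ball of radius $|x|$. Then (21), used for all $j\in\mathbb Z$, is a single candidate that is within a universal factor of the best for every such target.

A $t$-distribution with $r$ degrees of freedom has $\pi^*(v)$ of order $(1+v)^{-1-r/d}$, so $\kappa>0$. Its lack of geometric ergodicity in [15] is thus due to the translation invariance of the candidate, and not to symmetry. By contrast, a symmetric unimodal density on $\mathbb R$ with tails of order $1/(|x|\log^2|x|)$ has $\kappa=0$. No symmetric candidate samples it at a geometric rate.

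## 6. Value and limits of the bounds

The constant $10^{-13}$ has not been optimized and is far too small for choosing run lengths. Its significance is that it depends on neither the target nor the candidate. In any family of algorithms satisfying (1), however irregular or multimodal the targets, the relaxation time $1/(1-\rho)$ stays bounded, or grows at most polynomially, exactly when $1/h$ does. The independence case and Example 1 show that neither side of (4) can be improved in order using $h$ alone.

Theorem 2.1 concerns convergence in $L^2(\pi)$ and from almost every starting point. It does not supply the explicit drift function of [15]. Its proof relies on the order of the line, and we do not know a comparably small family of test sets in higher dimensions. Theorem 5.1 holds in every dimension, but the candidate (21) requires the map $\tau$, which is seldom available for targets without radial structure.
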